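\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\title{Critical recurrence and moment thresholds\\ in the modified Erlang loss system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the modified Erlang loss system, primary customers preempt secondary ones on $c$ servers and are lost when primary customers hold every server. Secondary customers wait in an infinite buffer. For Poisson inputs and general service times with finite means, Morozov, Rogozin, Nguyen and Phung-Duc showed that the regeneration period $T$ has finite mean exactly when the secondary load $\rho_2$ is below $\Delta$, the mean number of servers left free by primary customers. For the same model we prove that $T$ is almost surely finite exactly when $\rho_2\le\Delta$, so the critical system is null recurrent. For $p\ge1$, we prove that $\E T^p<\infty$ exactly when $\rho_2<\Delta$ and both service times have finite $p$th moments. When the oldest secondary customers are always the ones served, we also find an explicit threshold $\Delta_\gamma\le\Delta$ for every $\gamma>0$. The $\gamma$th moment of the secondary queue size stays bounded if $\rho_2<\Delta_\gamma$ and diverges if $\rho_2>\Delta_\gamma$. This needs no regularity of the service time tails. The load $\rho_2=\Delta_\gamma$ itself is not decided.
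\end{abstract}

\section{Introduction}
A cognitive wireless network lends idle licensed channels to secondary users and takes them back when a primary user appears. Morozov, Rogozin, Nguyen and Phung-Duc \cite{MRNP} modelled this by an Erlang loss system whose free servers attend a second, buffered class. They proved that the system is positive recurrent if and only if
\begin{equation}\label{eq:old}
\rho_2<\Delta:=c-\sum_{i=1}^c i\,\P_i ,
\end{equation}
where $\{\P_i\}$ is the Erlang distribution of the number of primary customers. This criterion involves only mean service times. It does not say whether the system keeps emptying at $\rho_2=\Delta$, how long emptying takes, or whether the mean queue size is finite. The last two questions matter when transmission times have heavy tails, as stressed by Wang and Akyildiz \cite{WA13,WA15}, who introduced moment stability for other models of dynamic spectrum access.

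Stability conditions for general multiserver systems with regenerative interruptions were obtained by Afanas'eva and Tkachenko \cite{AT}. The closest results on moments concern the ordinary $GI/GI/c$ queue. Thorisson \cite{Th85} studied the moments of its regeneration cycle. Scheller-Wolf and Vesilo \cite{SV} and Foss and Korshunov \cite{FK} characterized the finite moments of its delay at non-integer loads $\rho$. By \cite[Theorem 1.4]{FK}, the $\gamma$th moment is finite if and only if the minimum of $c-\lfloor\rho\rfloor$ independent stationary residual service times has a finite $\gamma$th moment. Integer loads are more delicate \cite{BM}. The principle that a large backlog is caused by the most likely set of long jobs that overloads the system comes from these papers and from the work of Zwart, Borst and Mandjes \cite{ZBM} on fluid queues.

In this paper we strengthen the criterion \eqref{eq:old} in two ways. Theorem~\ref{th:T} classifies the recurrence of the system at every load and characterizes the finite moments of the regeneration period of all orders $p\ge1$. The theorem of \cite{MRNP} is its case $p=1$. Theorems~\ref{th:tail} and~\ref{th:mom} assume that the oldest secondary customers are the ones served. They give two-sided tail bounds for the secondary queue and the load threshold for each of its moments. To our knowledge these are the first such results for this system.

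The ordinary multiserver results do not apply directly. The number of available servers is random and is not a monotone function of the input. Moreover, a long primary customer increases the primary losses, while a long secondary customer does not. The thresholds therefore depend on the numbers of long customers of the two classes separately. Our main tools are an averaging lemma that is uniform over initial states, a change of measure at the critical load, and an induction over the ages of customers.

Section~\ref{sec:model} defines the model and proves two basic estimates. Section~\ref{sec:stab} contains the main theorems. Section~\ref{sec:rv} treats regularly varying service times, Section~\ref{sec:num} gives an example, and Section~\ref{sec:concl} concludes.

\section{Description of the system}\label{sec:model}
There are $c\ge1$ servers. Class-$i$ customers, $i=1,2$, arrive in a Poisson process of rate $\lambda_i>0$. Their service times are i.i.d.\ copies of $S^{(i)}>0$, with $\E S^{(i)}=1/\mu_i<\infty$. All these elements are independent. Put $\lambda=\lambda_1+\lambda_2$ and $\rho_i=\lambda_i/\mu_i$. Let $Q_i(t)$ and $W_i(t)$ be the number and the remaining work of class-$i$ customers, and let $W=W_1+W_2$. Paths are right-continuous. The system is empty at time $0$ unless stated otherwise. The inputs are defined on the whole line, but customers arriving before time $0$ are not offered to the system.

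A class-1 (primary) customer is lost if it finds $Q_1=c$, and otherwise is served at once and without interruption. This leaves
$$m(t)=c-Q_1(t)$$
servers to class 2, and $\min(Q_2(t),m(t))$ class-2 (secondary) customers are in service. Interrupted service is later resumed. As in \cite{MRNP}, class-2 customers begin service in order of arrival, and none begins while an interrupted customer is waiting. Whom to interrupt or resume is decided at arrival and departure instants by any fixed, possibly randomized, rule that depends only on the current state. We speak of \emph{strict FCFS} when the class-2 customers in service are always the oldest ones.

Under every such rule, at most $c$ class-2 customers have started and not finished. This has the following consequence.
\begin{itemize}
\item[(F)] While a class-2 customer is present, the class-2 customers that arrived after it hold at most $\min(m,c-1)$ servers.
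\end{itemize}

The system regenerates when an arrival finds it empty. The regeneration period $T\le\infty$ is the sum of a busy period $T_b$ and an independent exponential empty period of mean $1/\lambda$. Put
$$\bar G_i(x)=\mu_i\int_x^\infty\P(S^{(i)}>y)\,dy,\qquad Z_n=\sum_{i=0}^n\frac{\rho_1^i}{i!}.$$
We use the following classical facts \cite{Sev,Tak,Asm}. An initially empty loss system with $n$ servers and the class-1 input is regenerative with finite mean period. Its occupancy has limiting and time-average distribution $\rho_1^i/(i!Z_n)$, $0\le i\le n$. In the limit, given the occupancy, the remaining service times are i.i.d.\ with tail $\bar G_1$. In particular $\P_i=\rho_1^i/(i!Z_c)$.

For integers $k,j\ge0$ define
\begin{equation}\label{eq:cap}
\Delta(k,j)=\frac1{Z_{c-k}}\sum_{n=0}^{c-k-j-1}Z_n\quad(k+j<c),\qquad \Delta(k,j)=0\quad(k+j\ge c).
\end{equation}
For $k\le c$ this equals $\E(c-k-j-\xi)^+$, where $\xi$ is the stationary occupancy of the loss system with $c-k$ servers. It is the capacity left when $k$ class-1 customers and the $j$ oldest class-2 customers stay forever. Note that $\Delta(0,0)=\Delta$ and $\Delta(0,c-1)=\P_0$.

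The ratio $Z_{n-1}/Z_n$ is one minus the Erlang loss probability, so it increases with $n$. Writing $\Delta(k,j)=\sum_{r=j+1}^{c-k}Z_{c-k-r}/Z_{c-k}$, we see that $\Delta(k,j)$ is non-increasing in each argument and that $\Delta(1,0)<\Delta$.

\subsection{Two basic estimates}
Below, $C$ and $\theta$ are positive constants that may change from line to line. They may depend on the model and on parameters already fixed, but not on $s,t,x$ or the initial state.

Given a level $M$, call a customer \emph{big} if its service time exceeds $M$, and \emph{small} otherwise. Let $k(u)$ be the number of big class-1 customers in service at time $u$. Let $V(a,b)$ be the total service time of the small class-2 customers arriving between $a$ and $b$; the endpoints may be included or not.

\begin{lemma}\label{lem:av}
Let $0<\eps\le1$ and let $M$ be large enough. For each interval $J$ of length $t$ there is an event $\Omega(J)$, determined by the arrivals in $J$, with $\P(\Omega(J))\ge1-Ce^{-\theta t}$ and the following property. On $\Omega(J)$, for all $[a,b]\subset J$,
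\begin{equation}\label{eq:V}
|V(a,b)-\rho_2(b-a)|\le\eps t .
\end{equation}
If also $a\ge0$, then for every state at time $a$ and every integer $j\ge0$,
\begin{equation}\label{eq:av}
\Big|\int_a^b(m(u)-j)^+du-\int_a^b\Delta(k(u),j)\,du\Big|\le\eps t .
\end{equation}
\end{lemma}

\begin{proof}
Small class-2 work is a compound Poisson process with bounded jumps. For large $M$ its rate is within $\eps/2$ of $\rho_2$. The maximal form of Chernoff's bound therefore gives \eqref{eq:V} outside an event of probability $Ce^{-\theta t}$.

Put $\eta=\eps/(8c+2)$ and $L=M/\eta$. Cut $J$ into blocks of length $L$ and a shorter remainder. Call a block $[z,z+L)$ \emph{regular} if the class-1 arrivals in it satisfy three conditions.
\begin{itemize}
\item[(a)] All of them are small.
\item[(b)] The infinite-server system that is empty at $z$ and is fed by them is empty at some instant of $[z+M,z+2M]$.
\item[(c)] For all $0\le k,j\le c$, the occupancy $\xi_k$ of the loss system with $c-k$ servers that is empty at $z$ and is fed by them satisfies
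$$\Big|\int_z^{z+L}(c-k-j-\xi_k(u))^+du-L\Delta(k,j)\Big|\le\eta L.$$
\end{itemize}
Each condition holds with probability tending to $1$ as $M\to\infty$. For (a), use $M\P(S^{(1)}>M)\to0$. For (b), the infinite-server system is empty for a long-run fraction $e^{-\rho_1}>0$ of the time. For (c), use the ergodic theorem for the loss system.

Take $M$ so large that a block is irregular with probability at most $\eta/2$ and $\lambda_1L\P(S^{(1)}>M)\le\eta/2$. Blocks are independent. Hence, outside an event of probability $Ce^{-\theta t}$, the interval $J$ contains at most $\eta t/L$ irregular blocks and at most $\eta t/L$ big class-1 arrivals. In that case at most $c+\eta t/L$ big class-1 customers depart during $[a,b]$.

Consider a regular block inside $[a,b]$ with no such departure. On it $k(u)$ equals a constant $k$. The small class-1 customers present at $z$ have left by $z+M$. So at the instant given by (b), neither the real system nor $\xi_k$ contains a small class-1 customer. From then until the end of the block, $m=c-k-\xi_k$. The block thus contributes an error of at most $2cM+\eta L=(2c+1)\eta L$ to \eqref{eq:av}.

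The rest of $[a,b]$ has length at most $2\eta t+(c+2)L$, and there the integrands differ by at most $c$. The total error is at most $(4c+1)\eta t+c(c+2)L$, which is at most $\eps t$ for large $t$. For bounded $t$, take $\Omega(J)=\emptyset$ and enlarge $C$.
\end{proof}

Whenever $\eps$ has been chosen, we fix $M$ as in Lemma~\ref{lem:av} and so large that
$$\sum_i\lambda_i\E[S^{(i)};S^{(i)}>M]\le\eps/2 .$$
Let $Y(J)$ be the total service time of the big customers of both classes arriving in $J$, lost ones included. Define
$$v(t)=\frac1t\sum_i\lambda_i\E\min(S^{(i)},t)^2,\qquad h(x)=\sum_i\lambda_i\E\big[S^{(i)}\min(1,S^{(i)}/x)\big].$$
The function $h$ decreases to $0$, and $xh(x)$ and $tv(t)$ are non-decreasing. So for arguments at least $1$, any exponentially small term is bounded by $Cv(t)^N$ or $Ch(x)^N$. Summing geometric series inside the expectation gives
\begin{equation}\label{eq:sum}
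\sum_{n\ge0}v(2^nx)^N\le\Big(\sum_{n\ge0}v(2^nx)\Big)^N\le(4h(x))^N,\qquad N\ge1.
\end{equation}
Also,
\begin{equation}\label{eq:h}
h(x)\le Cx^{-\beta}\quad\text{if }0<\beta\le1\text{ and }\E(S^{(i)})^{1+\beta}<\infty,\ i=1,2.
\end{equation}
The next lemma is the usual truncation bound of Bennett and Fuk--Nagaev type.

\begin{lemma}\label{lem:big}
Let $N\ge1$ and $\delta=\eps/(2N)$, and let $J$ have length $t$. Let $Y_\delta(J)$ be the part of $Y(J)$ due to service times at most $\delta t$. Then $\P(Y_\delta(J)>\eps t)\le Cv(t)^N$. If both service times have a finite exponential moment, then $\P(Y(J)>\eps t)\le e^{-\theta t}$.
\end{lemma}

\begin{proof}
The variable $Y_\delta(J)$ is compound Poisson. Its jumps are at most $b=\delta t$, its mean is at most $y=\eps t/2$, and its variance is at most $\sigma^2=t^2v(t)$. For $z>0$, its centred version has log-moment generating function at most $\sigma^2b^{-2}e^{zb}$. Choosing $e^{zb}=by/\sigma^2$ gives
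$$\P(Y_\delta(J)>2y)\le\Big(\frac{e\sigma^2}{by}\Big)^{y/b}=\Big(\frac{2e\,v(t)}{\delta\eps}\Big)^N .$$
(This bound is trivial if $by\le\sigma^2$.) The second claim is Chernoff's bound.
\end{proof}

\section{Stability analysis}\label{sec:stab}
Our first theorem holds for every interruption rule allowed in Section~\ref{sec:model}.

\begin{theorem}\label{th:T}
\begin{itemize}
\item[(i)] $T<\infty$ almost surely if and only if $\rho_2\le\Delta$.
\item[(ii)] For $p\ge1$, $\E T^p<\infty$ if and only if $\rho_2<\Delta$ and $\E(S^{(i)})^p<\infty$ for $i=1,2$.
\item[(iii)] $T$ has a finite exponential moment if and only if $\rho_2<\Delta$ and both service times have one.
\end{itemize}
In particular, the system is positive recurrent, null recurrent or transient according as $\rho_2<\Delta$, $\rho_2=\Delta$ or $\rho_2>\Delta$.
\end{theorem}

We first show that a subcritical system rarely stays occupied for long. The last step, in which a gap in the input empties the system, is the regeneration device also used in \cite{MRNP}.

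\begin{lemma}\label{lem:empty}
Suppose $d=\Delta-\rho_2>0$, and put $\eps=d/(16c+24)$. For $J\subset[0,\infty)$ of length $t$, let $H(J)$ be the event that the system is nonempty throughout some $[a,b]\subset J$ with
$$b-a\ge t/2,\qquad W(a-)\le dt/(16c+8).$$
Then, for every initial state, with $W(0-)$ denoting its workload,
$$\P(H(J))\le\P(Y(J)>\eps t)+Ce^{-\theta t}.$$
\end{lemma}

\begin{proof}
Suppose that $H(J)$, $\Omega(J)$ and $\{Y(J)\le\eps t\}$ all occur, and put $w=W(a-)$. Let $U$ be the set of times in $[a,b]$ at which some server works on a customer that is big or arrived before $a$. Its measure satisfies $|U|\le w+\eps t$, and $k(u)=0$ off $U$. By \eqref{eq:av},
$$\int_a^bm(u)\,du\ge\Delta\cdot(b-a)-c|U|-\eps t .$$
By \eqref{eq:V}, the class-2 work done in $[a,b]$ is at most $w+\rho_2(b-a)+2\eps t$. The total idle time of the servers is therefore at least $d(b-a)-c|U|-w-3\eps t$.

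Call an instant \emph{favourable} if some server is idle and all remaining service times are at most $M$. When a server is idle, every customer present is in service. So every instant of $[a,b]\setminus U$ with an idle server is favourable. The favourable instants in $[a,b]$ thus have measure at least
\begin{align*}
\frac{d(b-a)-c|U|-w-3\eps t}{c}-|U|
&\ge\frac{dt/2-(2c+1)w-(2c+3)\eps t}{c}\\
&\ge\frac{dt}{4c}.
\end{align*}

For an integer $n\ge0$, let $\sigma_1$ be the first favourable instant in $[n,\infty)$, and let $\sigma_{i+1}$ be the first one in $[\sigma_i+M,\infty)$. Say that trial $i$ fails if there is an arrival in $(\sigma_i,\sigma_i+M]$. If it does not fail, the system is empty at $\sigma_i+M$. The $\sigma_i$ are stopping times, so the probability that the first $q$ trials take place and fail is at most $(1-e^{-\lambda M})^q$.

On the event under consideration, take $n=\lceil a\rceil$. At least $(dt/(4c)-1-M)/M$ trials end by time $b$, and all of them fail. A union bound over the at most $t+2$ possible values of $n$ completes the proof.
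\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:T}]
\emph{Sufficiency in (ii) and (iii).} Let $\rho_2<\Delta$. Let $B(s)$ be the elapsed length of the busy period in progress at time $s$, with $B(s)=0$ if the system is empty. If $t/2<B(s)\le t$, then $H(J)$ occurs for $J=[(s-t)^+,(s-t)^++t]$. By Lemmas~\ref{lem:big} and~\ref{lem:empty}, for $t\ge1$,
$$\P(t/2<B(s)\le t)\le t\sum_i\lambda_i\P(S^{(i)}>\delta t)+Cv(t)^N.$$
Sum over $t=2^nx$, $n\ge1$, and use \eqref{eq:sum}. For $x\ge1$ this gives
\begin{equation}\label{eq:B}
\sup_s\P(B(s)>x)\le r(x):=C\sum_i\E[S^{(i)};S^{(i)}>\delta x]+Ch(x)^N .
\end{equation}
With exponential moments, the same argument gives \eqref{eq:B} with $r(x)=Ce^{-\theta x}$.

Suppose $\E T=\infty$. By the elementary renewal theorem, the mean number of busy periods beginning in $[0,s]$ is $o(s)$. Each period contributes on average at most $x+1/\lambda$ units of time with $B\le x$. Hence $\int_0^s\P(B(u)\le x)\,du=o(s)$ for every $x$. This contradicts \eqref{eq:B}, because $r(x)\to0$. Thus $\E T<\infty$.

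The renewal-reward theorem now turns \eqref{eq:B} into
\begin{equation}\label{eq:Tb}
\E(T_b-x)^+\le r(x)\,\E T,\qquad x\ge1 .
\end{equation}
This proves sufficiency in (iii). For $p>1$ we use
$$\E T_b^p=p(p-1)\int_0^\infty x^{p-2}\,\E(T_b-x)^+dx .$$
The first term of $r$ contributes at most $C\sum_i\E(S^{(i)})^p$. By \eqref{eq:h}, the second contributes a finite amount once $N\min(1,p-1)>p-1$.

\smallskip
\emph{Necessity.} We use the work balance, as in \cite{MRNP}. Let $V_2(t)$ be the class-2 work arriving in $[0,t]$, and let $I(t)$ be the total idle time of the servers in $[0,t]$. Then
\begin{equation}\label{eq:bal}
W_2(t)=X(t)+I(t),\qquad X(t):=V_2(t)-\int_0^tm(u)\,du,
\end{equation}
and $X(t)/t\to\rho_2-\Delta$ almost surely.

Suppose $T<\infty$ almost surely, and let $e_n$ be the end of the $n$th busy period. Since $W_2(e_n)=0$, we have $I(e_n)/e_n\to\Delta-\rho_2$. So $\rho_2\le\Delta$. If $\E T<\infty$, the empty periods alone make this limit at least $1/(\lambda\E T)>0$. Finally, $T$ exceeds the service time of the customer who opens the period, and this customer has class $i$ with probability $\lambda_i/\lambda$. This gives necessity in all three parts.

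\smallskip
\emph{The critical load.} It remains to prove that $T<\infty$ almost surely when $\rho_2=\Delta$. Suppose not. Then the number of empty periods is geometric, and the total time during which the system is empty has a finite mean $\ell$. We derive a contradiction in four steps.

\emph{Step 1: $I(\infty)=\infty$ almost surely.} Sample $X$ at the instants when $Q_1$ returns to $0$. The result is a random walk with integrable increments of mean zero. The increments are negative with positive probability, since a class-1 period may contain no class-2 arrival. Hence $\liminf X(t)=-\infty$, and $I\ge-X$ by \eqref{eq:bal}.

\emph{Step 2: for every $\beta>0$ there is $C_\beta$ such that}
\begin{equation}\label{eq:green}
g(w):=\int_0^\infty\P(W(u)\le w)\,du\le C_\beta e^{\beta w},\qquad w\ge0 .
\end{equation}
Fix $\kappa\in(0,1)$. Let $\P'$ be the law under which the class-2 arrival rate is $(1-\kappa)\lambda_2$, so that $d=\kappa\rho_2$. Put $t=(16c+8)w/d$, and let $A$ be the event that the system is empty at some instant of $[0,t]$. Apply Lemma~\ref{lem:empty} under $\P'$, together with the law of large numbers for $Y$. For all large $w$ it gives $\P'(A)\ge1/2$ from every state with workload at most $w$.

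The density of $\P'$ with respect to $\P$ on $[0,t]$ is $\Lambda=(1-\kappa)^{n_2}e^{\kappa\lambda_2t}$, where $n_2$ is the number of class-2 arrivals. It satisfies $\E\Lambda^2=e^{\kappa^2\lambda_2t}$. By the Cauchy--Schwarz inequality, from every such state,
$$\P(A)\ge q:=\tfrac14e^{-\kappa^2\lambda_2t}=\tfrac14e^{-(16c+8)\kappa\mu_2w}.$$
An empty system stays empty for a unit of time with probability $e^{-\lambda}$. By the Markov property, the mean empty time in $[u,u+t+1]$ is thus at least $e^{-\lambda}q\,\P(W(u)\le w)$. Integrating over $u$ gives $g(w)\le e^\lambda(t+1)\ell/q$. Since $\kappa$ is arbitrary and $g$ is monotone, \eqref{eq:green} follows.

\emph{Step 3: a server is rarely idle while an old customer is present.} Tag a customer accepted at time $a$. Let $A_n$ be the event that, at some $u\in[a+n,a+n+1)$, it is still present and a server is idle. We claim that, conditionally on the history up to and including time $a$,
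\begin{equation}\label{eq:old2}
\P(A_n\mid\text{history})\le Ce^{-\theta n}.
\end{equation}
Put $\Delta'=\max\{\Delta(1,0),\Delta-\P_0\}<\Delta$ and $\eps=(\Delta-\Delta')/4$. Apply Lemma~\ref{lem:av} to the arrivals after $a$, with $J=[a,a+n+1]$ and $t=n+1$. Suppose that $n>M$ and that $A_n\cap\Omega(J)$ occurs.

Fewer than $c$ customers are present at $u$. So by \eqref{eq:V}, the small class-2 customers arriving in $(a,u]$ have received at least $\rho_2(u-a)-\eps t-cM$ units of service. We now bound this service from above.

If the tagged customer has class 1, it is big, so $k(\cdot)\ge1$ on $[a,u]$. By \eqref{eq:av}, the service is at most $\Delta(1,0)(u-a)+\eps t$. If it has class 2, then by (F) the service is at most the integral of $\min(m,c-1)=m-(m-c+1)^+$. Since $\Delta(k,0)-\Delta(k,c-1)\le\Delta'$ for every $k$, two applications of \eqref{eq:av} bound this integral by $\Delta'(u-a)+2\eps t$.

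In both cases $4\eps n\le3\eps(n+1)+cM$, which is false for large $n$. So $A_n$ and $\Omega(J)$ are disjoint for large $n$, and \eqref{eq:old2} follows.

\emph{Step 4: $\E I(\infty)<\infty$.} Consider an instant $u$ at which the system is nonempty and a server is idle. Charge it to the pair $(a,n)$, where $a$ is the arrival time of the oldest customer present and $n=\lfloor u-a\rfloor$. All customers present at $a-$ have left by $u$, so $W(a-)\le c(n+1)$. Also $A_n$ occurs for the customer arriving at $a$. Each pair is charged at most one unit of time.

The input is Poisson, so the mean number of arrivals that find $W(a-)\le w$ is $\lambda g(w)$. By \eqref{eq:old2}, and by \eqref{eq:green} with $\beta<\theta/c$,
$$\E I(\infty)\le c\ell+c\sum_{n\ge0}\lambda\,g(c(n+1))\,Ce^{-\theta n}<\infty .$$
This contradicts Step 1.
\end{proof}

\begin{remark}
The period $T$ has a density. For a regenerative process with such a period, an exponential delay and $\E T^p<\infty$, the total variation distance to stationarity at time $t$ is $o(t^{1-p})$ \cite[Chapter 10]{Th00}. By Theorem~\ref{th:T}, this rate holds for the initially empty system whenever $\rho_2<\Delta$ and both service times have finite $p$th moments, $p\ge1$.
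\end{remark}

\subsection{Moments of the secondary queue size}
From now on the discipline is strict FCFS. In the sums below, $(k,j)$ ranges over non-negative integers with $k+j\le c$, and $0^0=1$. Define
$$\Phi_<(x)=\sum_{\Delta(k,j)<\rho_2}\bar G_1(x)^k\bar G_2(x)^j,\qquad
\Phi_\le(x)=\sum_{\Delta(k,j)\le\rho_2}\bar G_1(x)^k\bar G_2(x)^j .$$
These functions coincide except at finitely many loads.

\begin{theorem}\label{th:tail}
Under strict FCFS, for every $N\ge1$ there is $C$ such that, for all $x\ge C$,
\begin{align*}
\liminf_{s\to\infty}\P(Q_2(s)>x)&\ge C^{-1}\Phi_<(Cx),\\
\sup_{s\ge0}\P(Q_2(s)>x)&\le C\Phi_\le(x/C)+Ch(x)^N .
\end{align*}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $(k,j)$ with $k+j\le c$ and $\Delta(k,j)<\rho_2$. Put $\eps=\min\{1,(\rho_2-\Delta(k,j))/3\}$. For $s>t>M$ let $J=[s-t,s]$, and consider two events.
\begin{itemize}
\item[$E_1$:] At time $s-t$ exactly $k$ class-1 customers are present, and each has remaining service time greater than $t$.
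\item[$E_2$:] At least $j$ class-2 customers arrive in $[0,s-t)$ with arrival time plus service time greater than $s$.
\end{itemize}
The events $E_1$, $E_2$ and $\Omega(J)$ are independent. As $s\to\infty$, we have $\P(E_1)\to\P_k\bar G_1(t)^k$. The number of customers counted in $E_2$ is Poisson, with mean tending to $\rho_2\bar G_2(t)$. For large $t$, therefore,
$$\liminf_{s\to\infty}\P(E_1\cap E_2\cap\Omega(J))\ge\frac{\P_k e^{-\rho_2}\rho_2^j}{2\,j!}\,\bar G_1(t)^k\bar G_2(t)^j .$$

On this intersection, $k(u)\ge k$ throughout $J$, and $j$ class-2 customers that arrived before $s-t$ are present throughout $J$. Under strict FCFS, the class-2 customers arriving in $J$ hold at most $(m-j)^+$ servers. By \eqref{eq:av} they receive at most $(\Delta(k,j)+\eps)t$ units of service in $J$. By \eqref{eq:V} the small ones among them bring at least $(\rho_2-\eps)t$ units of work. At least $\eps t$ units of small work remain at time $s$, so $Q_2(s)\ge\eps t/M$. Take $t=2Mx/\eps$. There are finitely many pairs $(k,j)$, so the lower bound follows.

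\smallskip
\emph{Upper bound.} If $\rho_2\ge\Delta$, then $\Phi_\le\ge1$ and there is nothing to prove. Let $\rho_2<\Delta$, and let $\Delta_*$ be the least value of $\Delta(k,j)$ that exceeds $\rho_2$. Choose $\eta\in(0,1/2]$ with
$$d_*:=\Delta_*-\frac{\rho_2}{1-\eta}>0,$$
and put $\eps=\eta d_*/(8c+16)$ and $\delta=\eps/(2N)$. Note that $\delta\le\eps\le1/2$.

Fix $s\ge0$ and $x\ge1$. A customer arriving at time $s-u\in[0,s]$ has \emph{age} $u$, whether or not it is still present. Call it \emph{long} if its service time exceeds $\delta\max(u,x)$, and \emph{short} otherwise. The numbers $K_1,K_2$ of long customers of the two classes are independent Poisson variables, and
$$\E K_i\le\frac{\lambda_i}{\delta}\E[S^{(i)};S^{(i)}>\delta x]\le\frac{2\rho_i}{\delta}\,\bar G_i(\delta x/2).$$
If $\Delta(K_1,K_2)\le\rho_2$, then $K_1\ge k$ and $K_2\ge j$ for some pair with $k+j\le c$ and $\Delta(k,j)\le\rho_2$. Since $\P(K_i\ge n)\le(\E K_i)^n$,
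\begin{equation}\label{eq:K}
\P(\Delta(K_1,K_2)\le\rho_2)\le C\Phi_\le(\delta x/2).
\end{equation}

Put $t_n=2^{n+2}x$ and $J_n=[s-t_n,s]$. Let $\Omega_*$ be the event that $\Delta(K_1,K_2)\ge\Delta_*$ and that, for every $n\ge0$, both $\Omega(J_n)$ and $\{Y_\delta(J_n)\le\eps t_n\}$ occur. Lemmas~\ref{lem:av} and~\ref{lem:big}, with \eqref{eq:sum} and \eqref{eq:K}, give
\begin{equation}\label{eq:good}
1-\P(\Omega_*)\le C\Phi_\le(\delta x/2)+Ch(x)^N .
\end{equation}

\emph{Claim. On $\Omega_*$, every short class-2 customer of age $u\ge x$ has left by time $s-(1-\eta)u$.}

Suppose not. Only finitely many customers arrive in $[0,s]$, so there is an oldest customer that violates the claim. Tag it, and let $u$ be its age. It is present throughout $D=[s-u,\,s-(1-\eta)u]$. Choose $n$ with $t_n/4\le u<t_n/2$, and write $t=t_n$ and $J=J_n$. We estimate $\int_D(m-K_2)^+$ from both sides.

A short class-1 customer of age $u'>t$ has left by $s-(1-\delta)u'<s-t/2$, which is before $D$ begins. Short class-1 customers of age at most $t$ have service times at most $\delta t$. The big ones among them have total service time at most $Y_\delta(J)\le\eps t$. Hence $k(\cdot)\le K_1$ on $D$ outside a set of measure $\eps t$. By \eqref{eq:av} and the monotonicity of $\Delta(\cdot,\cdot)$,
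\begin{equation}\label{eq:low}
\int_D(m(y)-K_2)^+dy\ge\Delta_*\eta u-(c+1)\eps t .
\end{equation}

By the choice of the tagged customer, every short class-2 customer of age greater than $u/(1-\eta)$ has left before $D$ begins. The other short class-2 customers older than the tagged one have ages in $(u,u/(1-\eta)]$. They arrive in $J$ and have service times at most $\delta t$. By \eqref{eq:V} and the bound on $Y_\delta(J)$, their total work is at most $\rho_2\eta u/(1-\eta)+2\eps t$.

The tagged customer is in service for at most $\delta u\le\eps t$ units of time. At all other times in $D$, strict FCFS gives all $m$ available servers to older class-2 customers. At least $(m-K_2)^+$ of these are short. Therefore
\begin{equation}\label{eq:up}
\int_D(m(y)-K_2)^+dy\le\frac{\rho_2\eta u}{1-\eta}+(c+2)\eps t .
\end{equation}
Together, \eqref{eq:low} and \eqref{eq:up} give $\eta d_*u\le(2c+3)\eps t<\eta d_*t/4$. This contradicts $u\ge t/4$ and proves the claim.

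On $\Omega_*$, then, each class-2 customer present at time $s$ is long or has age less than $x$. Moreover $K_2<c$, because $\Delta(K_1,K_2)>0$. The number of class-2 arrivals in $[s-x,s]$ exceeds $2\lambda_2x$ with probability at most $e^{-\theta x}$. With \eqref{eq:good} we obtain
$$\P(Q_2(s)>c+2\lambda_2x)\le C\Phi_\le(\delta x/2)+Ch(x)^N .$$
Rescaling $x$ finishes the proof, since $h(x/b)\le bh(x)$ for $b\ge1$.
\end{proof}

For $\gamma>0$ define the \emph{threshold of order} $\gamma$ by
\begin{equation}\label{eq:thr}
\Delta_\gamma=\min\Big\{\Delta(k,j):\ k+j\le c,\ \int_1^\infty x^{\gamma-1}\bar G_1(x)^k\bar G_2(x)^j\,dx=\infty\Big\}.
\end{equation}
The pair $(0,0)$ always qualifies, so $0\le\Delta_\gamma\le\Delta$. The threshold does not depend on $\lambda_2$. We can now state the analogue of \eqref{eq:old} for every moment of the queue size.

\begin{theorem}\label{th:mom}
Assume strict FCFS and let $\gamma>0$. If $\rho_2<\Delta_\gamma$, then $\sup_s\E Q_2(s)^\gamma<\infty$. If $\rho_2>\Delta_\gamma$, then $\E Q_2(s)^\gamma\to\infty$ as $s\to\infty$. For $\rho_2<\Delta$ with $\rho_2\ne\Delta_\gamma$, the stationary queue size $Q_2$ satisfies
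$$\E Q_2^\gamma<\infty\quad\Longleftrightarrow\quad\rho_2<\Delta_\gamma .$$
\end{theorem}

\begin{proof}
If $\rho_2>\Delta_\gamma$, then $\int_1^\infty x^{\gamma-1}\Phi_<(x)\,dx=\infty$. Apply the lower bound of Theorem~\ref{th:tail} and Fatou's lemma.

If $\rho_2<\Delta_\gamma$, then $\int_1^\infty x^{\gamma-1}\Phi_\le(x)\,dx<\infty$. The pairs $(c,0)$ and $(0,c)$ occur in $\Phi_\le$, so $\bar G_i(x)=O(x^{-\gamma/c})$ for $i=1,2$. Hence \eqref{eq:h} holds for every $\beta<\min(1,\gamma/c)$. Apply the upper bound of Theorem~\ref{th:tail} with $N>\gamma/\beta$.

When $\rho_2<\Delta$, the law of $Q_2(s)$ converges to that of $Q_2$. Both bounds of Theorem~\ref{th:tail} then hold for $Q_2$, and the same integrals give the last statement.
\end{proof}

\begin{remark}
If class 1 is formally removed, only the pairs $(0,j)$ remain, and $\Delta(0,j)=c-j$. The condition then takes the form found in \cite{FK}, with $\rho_2=\Delta_\gamma$ corresponding to an integer load. With both classes present, \eqref{eq:cap} shows that $\Delta(k,j)$ strictly increases in $k$ when $k+j<c$ is fixed. A long secondary customer thus removes more capacity than a long primary one.
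\end{remark}

\section{Regularly varying service time distributions}\label{sec:rv}
For power-law service times the bounds above identify the order of the tails. We write $f\asymp g$ if $f/g$ stays between two positive constants for large arguments.

\begin{corollary}\label{cor:rv}
Suppose that $\P(S^{(i)}>x)$ is regularly varying with index $-\alpha_i<-1$, $i=1,2$, and that $\rho_2<\Delta$. Then, for every interruption rule,
$$\P(T>x)\asymp\P(S^{(1)}>x)+\P(S^{(2)}>x).$$
If the discipline is strict FCFS and $\rho_2$ is not one of the numbers $\Delta(k,j)$, then $\P(Q_2>x)\asymp\Phi_<(x)$. This function is regularly varying with index $-\nu$, where
$$\nu=\min\{k(\alpha_1-1)+j(\alpha_2-1):\ k+j\le c,\ \Delta(k,j)<\rho_2\}.$$
\end{corollary}

\begin{proof}
By Karamata's theorem, both $\bar G_i(x)$ and $\E[S^{(i)};S^{(i)}>x]$ are of order $x\P(S^{(i)}>x)$. By \eqref{eq:h}, $h(x)^N$ is smaller than any prescribed power of $1/x$ when $N$ is large. The statement about $Q_2$ now follows from Theorem~\ref{th:tail}. For $T$, the upper bound follows from \eqref{eq:Tb} and $x\P(T_b>2x)\le\E(T_b-x)^+$. The lower bound holds because $T$ exceeds the first service time of the period.
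\end{proof}

\section{Numerical insights}\label{sec:num}
Take $c=3$ and $\rho_1=1$ under strict FCFS. Then $(Z_0,Z_1,Z_2,Z_3)=(1,2,5/2,8/3)$, and \eqref{eq:cap} gives
\begin{gather*}
\Delta=\tfrac{33}{16},\qquad\Delta(1,0)=\tfrac65,\qquad\Delta(0,1)=\tfrac98,\\
\Delta(2,0)=\tfrac12,\qquad\Delta(1,1)=\tfrac25,\qquad\Delta(0,2)=\tfrac38 .
\end{gather*}
Let the service times be Pareto with $\alpha_1=1.4$ and $\alpha_2=1.7$. The table lists the tail index $\nu$ of $Q_2$ and the pair that attains it. (At $\rho_2=3/8$ the two bounds of Theorem~\ref{th:tail} still have the same order.)

\begin{center}
\begin{tabular}{c|ccccc}
$\rho_2$ & $(0,\frac25)$ & $(\frac25,\frac12)$ & $(\frac12,\frac98)$ & $(\frac98,\frac65)$ & $(\frac65,\frac{33}{16})$\\[2pt]\hline
$(k,j)$ & $(3,0)$ & $(1,1)$ & $(2,0)$ & $(0,1)$ & $(1,0)$\\
$\nu$ & $1.2$ & $1.1$ & $0.8$ & $0.7$ & $0.4$
\end{tabular}
\end{center}

The system is positive recurrent for all $\rho_2<33/16$, but $\Delta_1=1/2$. The mean queue size is therefore infinite on more than three quarters of the stability interval. For $\rho_2<1/2$ it is finite, although both service times have infinite variance. On $(2/5,1/2)$ the tail is governed by one long customer of each class.

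\section{Conclusion}\label{sec:concl}
For Poisson inputs and service times with finite means, we have classified the recurrence of the modified Erlang system at every load. We have also characterized the finite moments of its regeneration period of all orders $p\ge1$. Under strict FCFS, the $\gamma$th moment of the secondary queue size has the explicit threshold \eqref{eq:thr}. Unlike $\Delta$, this threshold depends on the tails of both service time distributions. We have not determined what happens to that moment at $\rho_2=\Delta_\gamma$, and we have not treated queue moments under other interruption rules or non-Poisson inputs.

\end{document}
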